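\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\sw}{\mathrm{sw}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Exact Matching Threshold for Sparse and Dense Correlated Stochastic Block Models with Many Hidden Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the information-theoretic threshold for exact matching of two correlated stochastic block models with hidden labels. The model has $n$ vertices, $k$ communities, edge probabilities $q\le p$ bounded away from one, and subsampling probability $s$. We assume only that $ps^2=o(1)$ or $k=o(n/\log n)$. For $k=n^{o(1)}$ the threshold is a weighted degree condition. For polynomially many communities, matching can succeed below that condition, by an amount that depends on how well the communities can be learned. The threshold then involves a sphere-packing exponent and two global conditions, and it can jump when the communities of the aligned pair become recoverable.
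\end{abstract}

\section{Introduction}\label{sec:intro}

Graph matching asks for the hidden correspondence between the vertices of two correlated networks. It is the first step in pooling two networks for clustering, and it is also the basic attack on an anonymized network. A standard setting with community structure takes two independent subsamples, with rate $s$, of one graph from the stochastic block model (SBM) \cite{HLL83,OGE16}.

Let the SBM have $k$ communities, with edge probability $p$ inside communities and $q$ between them. The intersection of the two aligned graphs has mean degree about $d=ns^2(p+(k-1)q)/k$. Yang and Chung \cite{YC23} proved that exact matching is possible if $d\ge(1+\epsilon)\log n$, provided that
\begin{equation}\label{eq:YC}
p,q=o(1),\qquad nps^2,\,nqs^2\to\infty,\qquad k\le C\big(\sqrt{nps^2}\wedge nqs^2\wedge n^c\big)
\end{equation}
for small constants $C,c$. They proved impossibility for $d\le(1-\epsilon)\log n$ when $ps^2=o(1)$ and $k$ is at most a small power of $n$. Near the threshold, \eqref{eq:YC} allows only $k=O(\log n)$, and they asked whether polynomially many communities can be handled.

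We answer this question and find the threshold for sparse and dense graphs alike. In general it is not a condition on degrees. Knowing the community of a vertex shortens its list of candidate matches by a factor $k$, which changes the threshold when $\log k$ is comparable to $\log n$. The labels are hidden, however, and recovering them may require the matching. The threshold accounts for both effects.

\subsection{Correlated Stochastic Block Models}\label{sec:model}
The labels $\sigma_1,\dots,\sigma_n$ are independent and uniform on $[k]$. Given $\sigma$, the parent graph contains each pair independently, with probability $p$ if the two labels agree and $q$ otherwise. The graphs $G_1$ and $G_2'$ keep each parent edge independently with probability $s$. Relabeling $G_2'$ by an independent uniform permutation $\pi_*$ gives $G_2$. An estimator sees $(G_1,G_2)$ and knows $(p,q,s,k)$, all of which may depend on $n$. It does not see $\sigma$. Throughout, for a constant $c_0>0$,
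\begin{equation}\label{eq:assume}
2\le k\le n,\qquad 0\le q\le p\le 1-c_0,\qquad ps^2=o(1)\ \text{ or }\ k=o(n/\log n).
\end{equation}

\subsection{Related work and our contribution}
For correlated Erd\H{o}s--R\'enyi (ER) graphs \cite{PG11}, Cullina and Kiyavash \cite{CK17} located the exact matching threshold in the sparse regime. Wu, Xu and Yu \cite{WXY22} showed that it is $nps^2(1-\sqrt p)^2=\log n$ for all $p$ bounded away from one.

For correlated SBMs, Cullina et al.\ \cite{CSKM16} derived converses from isolated vertices that share a community. R\'acz and Sridhar \cite{RS21} found the threshold for two communities and logarithmic degrees. Their later work on inhomogeneous graphs \cite[Cor.~III.6]{RS23} shows that minimum expected intersection degree $(1+\epsilon)\log n$ suffices for any number of communities, if all edge probabilities are at most $n^{-1/2-\Omega(1)}$. Gaudio, R\'acz and Sridhar \cite{GRS22} settled exact community recovery for two communities. Other work treats more than two graphs \cite{AH24,RZ24}, node attributes \cite{YC25}, efficient algorithms \cite{CR24}, and partial matching \cite{V26}.

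To our knowledge, these works give no sharp exact matching threshold for $k=n^{\Theta(1)}$, or for constant $p\ne q$. Theorems~\ref{thm:ach} and~\ref{thm:conv} cover both regimes and their combination. They remove the restrictions \eqref{eq:YC} and, for this model, the density restriction of \cite{RS23}. They also show that the degree condition of those papers is not necessary in general.

We use several known ideas. The separate treatment of permutations with few and with many errors follows \cite{WXY22,RS21}. The trace bound for cycles and the second moment over transpositions come from Cullina, Mittal and Kiyavash \cite{CMK18}. The sum $D+H$ below is the analogue of a quantity in \cite{GRS22}, the condition $J>\log k$ has the form of the first moment bound of \cite{BMNN16}, and $E$ is a sphere-packing exponent \cite{Gal68}. Reverse hypercontractivity \cite{MOS13} was developed as a tool for converses in \cite{LHV20}.

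\section{Main Result}\label{sec:main}
Write $L=\log n$ and $m=n/k$, and let $\wedge,\vee$ denote minimum and maximum. Put
\[
h(y|x)=y\log\frac yx-y+x,\qquad \psi(x)=h(1|x),
\]
with $h(0|x)=x$, $h(y|0)=\infty$ for $y>0$, and $0\cdot\infty=0$.

\subsection{Exact graph matching}
The expected numbers of common edges from a vertex to its own community and to all others are about $\lambda_+=mps^2$ and $\lambda_-=(n-m)qs^2$, so $d=\lambda_++\lambda_-$. The correlation between the graphs enters through
\[
D=\lambda_+(1-\sqrt p)^2+\lambda_-(1-\sqrt q)^2,\qquad
I=\tfrac12\big(\lambda_+\psi(p)+\lambda_-\psi(q)\big).
\]
For edges present in exactly one graph, the expected numbers to the vertex's own community and to one other community are about $a=2mps(1-s)$ and $b=2mqs(1-s)$. The community structure enters through
\[
H=\tfrac12(\sqrt a-\sqrt b)^2,\qquad J=\tfrac12h(a|b),\qquad
E=\min\{h(y|a):\ b\le y\le a,\ h(y|b)\le\log k\}.
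\]
Define
\begin{equation}\label{eq:T}
T=D\ \vee\ \min\Big\{D+\tfrac12\log k,\ \ D+H,\ \ D+E,\ \ (I\wedge L)+J-\log k\Big\}.
\end{equation}

\begin{theorem}[Achievability for exact matching]\label{thm:ach}
Assume \eqref{eq:assume} and fix $\epsilon\in(0,1)$. If $T\ge(1+\epsilon)\log n$, then some estimator satisfies $\P(\hat\pi=\pi_*)\to1$.
\end{theorem}

\begin{theorem}[Converse for exact matching]\label{thm:conv}
Assume \eqref{eq:assume} and fix $\epsilon\in(0,1)$. If $T\le(1-\epsilon)\log n$, then every estimator satisfies $\P(\hat\pi=\pi_*)\to0$.
\end{theorem}

\begin{remark}[Meaning of the terms]
When $D<L$, common edges leave some pairs of vertices interchangeable. Communities fail to separate such a pair if the two labels agree (the term $\frac12\log k$), if one graph cannot tell which vertex has which label ($H$), or if both labels are lost among the $k$ candidates ($E$). The last term of \eqref{eq:T} exceeds $L$ exactly when $J>\log k$ and $I+J>L+\log k$. These global conditions ask that the data determine most labels given the matching, and most of the labels and the matching jointly.
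\end{remark}

\subsection{Special cases}
We call $x$ \emph{critical} if exact matching is possible when $D/L\ge x+\epsilon$ and impossible when $D/L\le x-\epsilon$, for every fixed $\epsilon>0$.

\begin{corollary}\label{cor:few}
Assume \eqref{eq:assume}. If $p=o(1)$, then $d\ge(1+\epsilon)\log n$ suffices for exact matching, for every $k\le n$ and every $q\le p$. If $k=n^{o(1)}$, then the critical value is $1$ at every density.
\end{corollary}

\begin{corollary}\label{cor:dense}
Let $0<q<p<1$ be constants and $k=n^{\kappa+o(1)}$. The critical value is $1-\kappa/2$ if $0\le\kappa<1/2$, and it is $1$ if $1/2<\kappa<1$.
\end{corollary}

\begin{corollary}\label{cor:weak}
Let $k=n^{\kappa+o(1)}$ with $0<\kappa<1/2$. Suppose that $p/q\to1$, $q\to q_0\in[0,1)$ and $J/\log k\to j\in(0,\infty)$. The critical value is $1$ if $j<1$. If $j>1$, it is
\begin{equation}\label{eq:weak}
\max\Big\{1-\frac\kappa2,\ \ 1-\kappa(\sqrt{2j}-1)^2,\ \ \frac{2(1-\sqrt{q_0})^2}{\psi(q_0)}\big(1-\kappa(j-1)\big)\Big\}.
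\end{equation}
\end{corollary}

The threshold in Corollary~\ref{cor:weak} jumps at $j=1$. No term of \eqref{eq:T} is redundant. For $q_0=0.81$ and $\kappa=0.4$, the first, second and third entries of \eqref{eq:weak} are the unique maximum at $j=2$, $1.4$ and $1.1$, respectively. For $q=0$, $k=\lfloor\sqrt n\rfloor$ and constant $s\in(3/4,1)$, the threshold is $D+H=L$.

\section{Outline of Proof}\label{sec:outline}

\subsection{Notation}
Let $A,B$ be the adjacency matrices of $G_1,G_2$ and let $V_c=\{u:\sigma_u=c\}$. Let $\mathcal E^+(\sigma)$ and $\mathcal E^-(\sigma)$ be the sets of pairs with equal and unequal labels, and let $p_e\in\{p,q\}$ be the parent probability of a pair $e$. The set of pairs meeting $U\subset[n]$ is $\partial U$. A permutation $\tau$ acts on pairs in the natural way. We write $S$ for the set of vertices it moves and $R=[n]\setminus S$. By symmetry we take $\pi_*=\id$ when computing probabilities.

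Let $P_x$ be the law of $(A_e,B_e)$ when the parent probability is $x$. It is affine in $x$. The \emph{affinity} of two laws is $\sum\sqrt{\mu\mu'}$, and $\mu(\varphi)$ is the mean of $\varphi$ under $\mu$. ``With high probability'' (w.h.p.) means with probability $1-o(1)$.

It suffices to argue along subsequences, so we assume that each ratio of parameters under discussion converges in $[0,\infty]$. In Theorem~\ref{thm:ach}, if $D>2L$ we subsample both graphs further until $D=2L$. Since $D$ and $d$ are comparable, in both theorems we may assume
\[
d=O(L),\qquad ps^2=o(1),\qquad\text{and hence }\ ps=o(1).
\]
Elementary calculus gives $\psi(x)\ge2(1-\sqrt x)^2$, $h(y|x)\ge(\sqrt y-\sqrt x)^2$, and $h(y|a)+h(y|b)\ge2H$ with equality at $y=\sqrt{ab}$. Therefore
\begin{equation}\label{eq:elem}
I\ge D,\qquad J\ge H,\qquad E\ge2H-\log k.
\end{equation}
We also use $mqs^2\le d/k$ and
\begin{equation}\label{eq:small}
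H=O(L)\ \Longrightarrow\ \lambda_+(p-q)=o(L).
\end{equation}
This is clear if $p\to0$. Otherwise $s\to0$, and $ms^2(p-q)\le2\sqrt{\lambda_+sH/(1-s)}=o(L)$.

\subsection{Achievability for exact graph matching}
We rely on three lemmas, proved in Appendix~\ref{app:tools}.

\begin{lemma}\label{lem:aff}
Uniformly over $x,x'\le p$, the following holds with some $\Delta_x=(1+o(1))xs^2(1-\sqrt x)^2$. For $\ell\ge2$, the affinity between $P_x^{\otimes\ell}$ and its image under a cyclic shift of the $B$-coordinates is at most $e^{-\ell\Delta_x}$. The affinity between $P_x\otimes P_{x'}$ and its image under exchange of the $B$-coordinates is
\[
1-\Delta_x-\Delta_{x'}-s^2(x-x')^2-(1+o(1))\,s(1-s)(\sqrt x-\sqrt{x'})^2 .
\]
\end{lemma}

Fix a small constant $\delta>0$ and let $\bar m=m\vee L$. Call $U\subset[n]$ \emph{simple} if $|U|\ge\delta n$, or if $U$ meets every community in either zero or at least $\delta\bar m/2$ vertices.

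\begin{lemma}\label{lem:typ}
The following hold w.h.p.
\begin{itemize}
\item[(T1)] $\big||V_c|-m\big|\le6\sqrt{\bar mL}$ for all $c$. Consequently $|V_c|ps^2=\lambda_++o(L)$, and $\sum_wp_{uw}s^2=d+o(L)$ for all $u$.
\item[(T2)] $\sum_{e\in\partial U\cap\mathcal E^\pm(\sigma)}(A_eB_e-p_es^2)\ge-L^{2/3}|U|$ for both signs and all simple $U$.
\item[(T3)] If $m\ge L$ and $f=f_n$ is a given uniformly bounded function with $P_p(f^2)=O(L/m)$, then every subset $C$ of a community satisfies $\big|\sum_{e\subset C}(f(A_e,B_e)-P_p(f))\big|\le mL^{2/3}$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:pgf}
Condition on a labeling satisfying (T1), and fix $\tau$ and a constant $K$. Let $\omega_e=\omega_e(A_e,B_e)\in[0,K]$ with $\omega_e(0,0)=1$. Let $t_e\in[1,K]$ with $t_e=1$ outside $\partial S$. Then, uniformly in these choices,
\[
\log\E\prod_e\omega_e\,t_e^{A_eB_{\tau e}}\le\sum_e(\E\omega_e-1)+\sum_e(t_e-1)\,\E[\omega_eA_e]\,\E[\omega_{\tau e}B_{\tau e}]+o(L|S|).
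\]
\end{lemma}

If $H\gg L$, each graph reveals its own partition, and only permutations that respect the partitions compete with $\pi_*$. If $H=O(L)$, we draw the matching and the labels together from the posterior. A joint first moment bound excludes $|S|\ge\delta n$.

The main difficulty is small $S$, because polynomially many labels may be unrecoverable and a union bound over labelings fails. However, the chance of drawing $\tau$ is bounded by the error of any test between $\id$ and $\tau$, and this test may depend on $\tau$. Ours learns approximate communities inside $R$, where the two hypotheses agree. It then scores the edges between $S$ and $R$, which are independent of that step given the labels.

\subsection{Impossibility for exact graph matching}
We modify the model at vertices $1$ and $2$ so that they become interchangeable, and show that a symmetric estimator cannot detect the modification. For $w\ge3$, \emph{column} $w$ is $(A_{1w},B_{1w},A_{2w},B_{2w})$. Let $P$ be the law of $(\sigma,A,B)$.

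\begin{definition}\label{def:pert}
A \emph{perturbation} $\nu$ is obtained from $P$ in two steps. First condition on $\sigma_1=\sigma_2$, or on $\sigma_1\ne\sigma_2$. Then replace the law of each column, given the labels, by a law that depends only on the equalities among $\sigma_1,\sigma_2,\sigma_w$. We require that $\nu$ be symmetric in the vertices $1,2$, and that the $\chi^2$-divergence of the new column law from the old one, averaged over $\sigma_w$, be $O(L/n)$. The \emph{cost} is $\Gamma=\KL(\nu\|P)$.
\end{definition}

\begin{lemma}\label{lem:pert}
Let $\nu$ be a perturbation and let $\varphi=\varphi_n(A,B)\in[0,1]$.
\begin{itemize}
\item[(a)] If $\nu(\varphi)\ge n^{-o(1)}$, then $P(\varphi)\ge e^{-\Gamma-o(L)}$.
\item[(b)] If $\Gamma\le(2-\Omega(1))L$ and $\varphi$ is invariant under simultaneous relabeling of both graphs, then $\nu(\varphi)=P(\varphi)+o(1)$.
\end{itemize}
\end{lemma}

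This handles the terms $\frac12\log k$ and $H$ directly. The other terms turn out to matter only when
\begin{equation}\label{eq:regime}
\log k=\Theta(L),\quad H=\Theta(L),\quad p/q=O(1),\quad s\to0,\quad m/L\to\infty,\quad \lambda_+=o(L).
\end{equation}

\begin{lemma}\label{lem:sbm}
Assume \eqref{eq:regime}. Let $\Psi$ be the likelihood ratio of the aligned pair $(A,B)$ against the law under which all pairs are independent with law $P_q$. Then $\log\Psi\le n(J-\log k)_++o(nL)$, both w.h.p.\ and in expectation.
\end{lemma}

If $J<\log k$, this lemma implies that the edges at two given vertices, conditionally on all other edges, are within divergence $o(L)$ of having no community structure. Reverse hypercontractivity turns that bound into the lower bound on probabilities required by Lemma~\ref{lem:pert}(a).

\section{Conclusion and Open Problems}
Under \eqref{eq:assume}, exact matching has the sharp threshold $T=\log n$. The following questions remain.
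\begin{itemize}
\item \textbf{Other parameters.} We have not treated $q>p$, $p\to1$, or communities of size $O(\log n)$ with $ps^2$ bounded away from zero.
\item \textbf{Efficient algorithms.} Our estimators sample from a posterior and are not efficient. We do not know how much of the region $D<\log n<T$ can be reached in polynomial time.
\end{itemize}

\appendices

\section{Proof of Lemmas \ref{lem:aff}, \ref{lem:typ} and \ref{lem:pgf}}\label{app:tools}

\begin{proof}[Proof of Lemma \ref{lem:aff}]
Let $Z_x$ be the $2\times2$ matrix with entries $\sqrt{P_x(i,j)}$, and let $M_x=Z_x^\top Z_x$. The two affinities are $\tr M_x^\ell$ and $\tr M_xM_{x'}$. We have $\tr M_x=1$ and
\[
\Delta_x:=\det M_x=xs^2\Big(\sqrt{1-x(2s-s^2)}-(1-s)\sqrt x\Big)^2 ,
\]
which has the stated form because $s\sqrt x\to0$. Hence $\tr M_x^\ell\le(\tr M_x^2)^{\ell/2}=(1-2\Delta_x)^{\ell/2}$. Also $\tr M_xM_{x'}=1-\Delta_x-\Delta_{x'}-\frac12\|M_x-M_{x'}\|_F^2$. The diagonal of $M_x$ is $(1-xs,xs)$. Its off-diagonal entry is $\sqrt{s(1-s)}\big(\sqrt x\sqrt{1-x(2s-s^2)}+sx\big)$, whose derivative in $\sqrt x$ is $(1+o(1))\sqrt{s(1-s)}$.
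\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:typ}]
Each part follows from Bernstein's inequality and a union bound. This is immediate for (T1), whose consequences use $ps^2\sqrt{\bar mL}=o(L)$. Given (T1), the communities have at most $k2^{7\bar m}\le e^{6\bar m}$ subsets in total. So there are $e^{O(j/\delta)}$ simple sets of size $j$. For each of them the sum in (T2) has variance $O(Lj)$, and the bound fails with probability $e^{-\Omega(L^{1/3}j)}$. In (T3) the variance is $O(mL)$, and each $C$ fails with probability $e^{-\Omega(mL^{1/3})}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pgf}]
At most $|S|/2$ pairs in $\partial S$ are fixed by $\tau$. Setting $t_e=1$ for them costs a factor at most $K^{|S|/2}$. Tilt the law of each pair by $\omega_e/\E\omega_e$. The pairs stay independent, $\E\omega_e=1+O(ps)$, and $\prod_e\E\omega_e\le\exp\sum_e(\E\omega_e-1)$.

Under the tilted law, expand $\prod_e(1+(t_e-1)A_eB_{\tau e})$ over sets of arcs $e\to\tau e$. Each set splits into paths and full orbits that use disjoint pairs. So the expectation is at most $\exp(\sum w)$, where the sum is over all paths and orbits and $w$ is the expectation of the corresponding product.

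Paths with one arc give the second sum in the lemma, times $1+O(ps)$. That sum is $O(L|S|)$. A path or orbit with $j\ge2$ arcs requires $A_e=B_e=1$ at its second pair $e$, and an edge at each of $j-1$ other pairs. Thus $w\le p_es^2(K'ps)^{j-1}$ for a constant $K'$. Summing over $e\in\partial S$ and $j\ge2$ gives $O(ps\,L|S|)=o(L|S|)$.
\end{proof}

\emph{Cells.} The following bookkeeping is used three times, always with $m\gg L$ and under (T1). The \emph{cells} of a set $C$ are the sets $C\cap V_c$. A cell is \emph{big} if it has at least $mL^{-1/4}$ vertices, and \emph{small} otherwise. A family of at most $k$ disjoint sets covering $N\ge m/2$ vertices has at most $NL^{1/4}/m$ big cells. Therefore:
\begin{itemize}
\item[(C1)] the big cells, and the sets they belong to, can be specified in $e^{o(NL)}$ ways;
\item[(C2)] the errors in (T3), summed over the big cells, are $o(NL)$;
\item[(C3)] only $o(Nm)$ pairs lie inside small cells.
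\end{itemize}

\section{Proof of Theorem \ref{thm:ach}}\label{app:ach}
Since $T\le D+\frac12\log k$, we have
\begin{equation}\label{eq:Dlow}
D\ge\log(n/\sqrt k)+\epsilon L,\qquad 2D\ge(1+2\epsilon)L .
\end{equation}
The constant $\delta$ is chosen last. Constants in $O(\delta L)$ do not depend on it.

\subsection{The case $H/L\to\infty$}
Here $m\gg L$, because $H\le mps$.

\emph{Recovering the partitions.} Draw a partition from its posterior given $G_1$. Like the true partition, it satisfies (T1) w.h.p. All such partitions have equal prior probability, so the chance of drawing a given one is at most the affinity between its law of $G_1$ and the true law.

Suppose $t$ vertices lie outside its cells of size greater than $2m/3$. These cells match classes to communities injectively, so at most $(nk)^t$ partitions have a given $t$, and $t=0$ only for the true partition. Each of the $t$ vertices is separated from at least $m/4$ members of its community. Each of these $tm/8$ or more pairs has affinity at most $e^{-H/(2m)}$. Since $\sum_{t\ge1}(n^2e^{-H/16})^t\to0$, we recover the partition of $G_1$ w.h.p., and likewise that of $G_2$.

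\emph{Recovering the matching.} We may now assume that both partitions are given, and we draw $\hat\pi$ from the resulting posterior. It is supported on permutations $\tau$ that map communities onto communities. For such $\tau$, let $U=S$ if $|S|\ge\delta n$. Otherwise let $U$ be the union of the sets $S\cap V_c$ of size at least $\delta m/2$. Then $U$ is simple and $\tau$-invariant. Put $r_e=p_e\vee\exp(-3)$ and
\[
\mathcal T_\pi=\Big\{\sum_{e\in\partial U}\log(1/r_e)\,(A_eB_{\pi e}-p_es^2)\ge-6L^{2/3}|U|\Big\}.
\]
The truth and the posterior sample both satisfy (T2) w.h.p. Let $\P_\pi$ be the law of $(A,B)$ given the partitions and $\pi_*=\pi$. The chance that both satisfy (T2) and $\hat\pi=\tau$ is at most $\sum_{A,B}\sqrt{\P_\id\P_\tau}\,\one(\mathcal T_\id\cap\mathcal T_\tau)$. This sum factors over $\partial U$ and its complement.

By Lemma~\ref{lem:aff}, applied to the pairs between $S\setminus U$ and $R$, the complement contributes at most $\exp(-(D-O(\delta L))|S\setminus U|)$. By Cauchy--Schwarz, $\partial U$ contributes at most $\sqrt{\P_\id(\mathcal T_\tau)\P_\tau(\mathcal T_\id)}$. Markov's inequality and Lemma~\ref{lem:pgf}, with $t_e=1/r_e$ on $\partial U$, bound each of these two probabilities by
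\[
\exp\Big(-\sum_{e\in\partial U}p_es^2\psi(r_e)+o(L|S|)\Big)\le e^{-D|U|+o(L|S|)},
\]
because $\psi(r_e)\ge2(1-\sqrt{p_e})^2$. So $\tau$ contributes at most $e^{-(D-O(\delta L))|S|}$.

It remains to count the $\tau$ with $|S|=j$. At most $2j/m$ communities move, so the induced permutation of the communities has $e^{o(jL)}$ choices. There are at most $2^j$ cycle types. A cycle of length $\ell\ge2$ then has at most $n(2m)^{\ell-1}\le(2n/\sqrt k)^\ell$ choices. By \eqref{eq:Dlow}, the sum over $j\ge2$ tends to zero for small $\delta$.

\subsection{The case $H=O(L)$: preparation}
Call the model \emph{dense} if $q$ is bounded away from zero, and \emph{sparse} if $q\to0$. In the dense model $s\to0$, and \eqref{eq:small} gives $ms^2(p-q)=o(L)$ and $d=nqs^2+o(L)$. In both models, \eqref{eq:small} and (T1) give
\begin{equation}\label{eq:false}
\sum_{e\in Y}p_ep_{\tau e}s^2\le q\sum_{e\in Y}p_es^2+o(L|S|)\qquad\text{for all }Y\subset\partial S .
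\end{equation}

\emph{Case A: $D\ge(1+\epsilon/2)L$.} Put $g=\theta=0$.

\emph{Case B: $D<(1+\epsilon/2)L$.} Put $g=\frac12\log k\wedge H\wedge E$. The hypothesis on $T$ gives
\begin{equation}\label{eq:caseB}
D+g\ge(1+\epsilon)L,\qquad J\ge\log k+\epsilon L,\qquad I+J\ge\log k+(1+\epsilon)L .
\end{equation}
Thus $\log k$ and $H$ are $\Theta(L)$. It follows that $m\gg L$, $mqs^2=o(L)$ and, by \eqref{eq:small}, $p\lambda_+=o(L)$.

If $b/a\to0$, which happens only in the sparse model, then $a=\Theta(L)$ and we replace $b$ by $\eta a$ for a small constant $\eta$. As $\eta\to0$, the new values satisfy $H/a\to\frac12$, $E/a\to1$ and $J/a\to\infty$. So for small $\eta$ we still have $D+g\ge(1+\epsilon/2)L$ and $J\ge\log k+\epsilon L$. We keep the same letters for the new values, and $b$ remains an upper bound for $2mqs(1-s)$. With or without this replacement, $\theta=\log(a/b)$ satisfies
\begin{equation}\label{eq:theta}
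\theta=O(1),\qquad a\theta^2=O(L),\qquad ms(1-s)(p-q)\theta=O(L),\qquad J=O(L).
\end{equation}

In the dense model put $r=q$. In the sparse model let $r\le\exp(-9)$ be a small constant. Since $D\le d(1-\sqrt q)^2$, in both Case A and Case B we can ensure
\begin{equation}\label{eq:r}
d(1-\sqrt r)^2+g\ge(1+\epsilon/4)L .
\end{equation}

In Case B we use (T3) for $f=\theta\one(A_e\ne B_e)$ and, in the dense model, also for $\theta A_e$ and $\theta B_e$. Let $m'=\lceil(1-\delta)m\rceil$. Call a set $C$ of $m'$ vertices \emph{rich} if
\[
\theta\sum_{e\subset C}\big(\one(A_e\ne B_e)-a/m\big)\ge-mL^{2/3}.
\]
By (T3), every $m'$-subset of a community is rich.

\begin{lemma}\label{lem:rich}
In Case B, for small $\delta$, the following holds w.h.p.
\begin{itemize}
\item[(T4)] Every rich set has more than $(1-\delta)m'$ vertices in one community, called its \emph{home}.
\end{itemize}
\end{lemma}
\begin{proof}
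Let $C$ be an $m'$-set whose cells all have size at most $(1-\delta)m'$. Let $j$ of its vertices lie in small cells, and let $Y$ be the set of its pairs that are not inside a big cell. Then $2|Y|\ge j(m'-1)+(m'-j)\delta m'$. If $C$ is rich and (T3) holds, then (C2) gives $\theta\sum_{Y}\one(A_e\ne B_e)\ge\theta a|Y|/m-o(mL)$. By (C3) and \eqref{eq:theta}, the exponential of the left side has mean at most $\exp((a-b)|Y|/m+o(mL))$. So this event has probability at most $\exp(-2J|Y|/m+o(mL))$.

By (C1), there are at most $\binom nje^{o(mL)}\le k^je^{o(mL)}$ such sets. For each $j$, the union bound therefore has exponent at most
\[
-j\big((1-2\delta)J-\log k\big)-(m'-j)\delta J/2+o(mL)=-\Omega(mL).\qedhere
\]
\end{proof}

Call a pair $(\pi,\sigma')$ \emph{typical} if (T1), (T2) and, in Case B, (T3), (T4) hold with $\sigma'$ in place of $\sigma$ and $B_{\pi e}$ in place of $B_e$. The estimator draws $(\hat\pi,\hat\sigma)$ from the posterior. The sample has the same joint law with the data as the truth, so both are typical w.h.p.

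\subsection{Permutations with $|S|\ge\delta n$}
We show that w.h.p.\ no typical $(\tau,\sigma')$ has $|S|\ge\delta n$. Condition on a labeling $\sigma$ satisfying (T1).

In the sparse model, typicality forces $\sum_{\partial S}A_eB_{\tau e}\ge d|S|/3$. By Lemma~\ref{lem:pgf} with $t_e=1/r$ and by \eqref{eq:false}, this has probability at most $e^{-(2d-o(L))|S|}$. There are at most $n^j$ permutations with $|S|=j$, so \eqref{eq:Dlow} finishes this case.

In the dense model, typicality forces
\begin{equation}\label{eq:overlap}
\sum_{e\in\partial S}A_eB_{\tau e}\ge qs^2|\partial S|-o(nL).
\end{equation}
Taking $t_e=1/q$ bounds the probability of \eqref{eq:overlap} by $\exp(-qs^2\psi(q)|\partial S|+o(nL))$. This is at most $e^{-I|S|+o(nL)}$, since $|\partial S|\ge|S|(n-1)/2$. As $I\ge D$, Case A follows.

Now take Case B in the dense model, and a candidate $(\tau,\sigma')$ with $\sigma'$ satisfying (T1). It labels $G_1$ by $\sigma'$ and $G_2$ by $\sigma'\circ\tau^{-1}$. For $i=1,2$, let $Y_i$ be the set of pairs inside a class of the $i$th labeling but not inside one of its big cells. If the candidate is typical, then its property (T3), applied to the classes and to their big cells, gives
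\begin{equation}\label{eq:Ys}
\theta\sum_{Y_1}A_e+\theta\sum_{Y_2}B_e\ge\theta ps(|Y_1|+|Y_2|)-o(nL).
\end{equation}
Apply Lemma~\ref{lem:pgf} with $t_e=1/q$ on $\partial S$ and $\omega_e=\exp(\theta A_e\one_{Y_1}(e)+\theta B_e\one_{Y_2}(e))$. Here $e^\theta=p/q$ and $nms^2=o(nL)$. By (C3) and \eqref{eq:theta}, the first sum in the lemma is $(p-q)s(|Y_1|+|Y_2|)+o(nL)$. The weights $\omega_e$ change the second sum by $O(nms^2)$. So \eqref{eq:overlap} and \eqref{eq:Ys} hold together with probability at most
\[
\exp\big(-I|S|-s\,h(p|q)(|Y_1|+|Y_2|)+o(nL)\big)\le\exp\Big(-I|S|-\frac J2\sum_uz_u+o(nL)\Big).
\]
Here $z_u\in\{0,1,2\}$ counts how many of the following hold: $u$ is in a small cell of the first labeling, and $\tau u$ is in a small cell of the second. We used $|Y_1|+|Y_2|\ge(1-o(1))\frac m2\sum_uz_u$.

To count candidates, first fix $S$, the big cells of both labelings with their labels, and the two indicators that make up each $z_u$. By (C1) there are $e^{o(nL)}$ choices. A vertex in a big cell has a known label, and the big cells with a given label cover at most $2m$ vertices. Hence $(\sigma'_u,\tau u)$ has at most $2nk^{z_u-1}$ values if $u\in S$, and at most $k^{z_u/2}$ values if $u\in R$.

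In the exponent of the union bound, a vertex of $R$ contributes at most $z_u(\log k-J)/2\le0$. A vertex of $S$ contributes at most
\[
L+(z_u-1)\log k-I-z_uJ/2+O(1).
\]
This is affine in $z_u$. It is at most $-\epsilon L+O(1)$ at $z_u=0$ by \eqref{eq:Dlow}, and at $z_u=2$ by \eqref{eq:caseB}. The union bound is therefore $e^{-\epsilon\delta nL+o(nL)}\to0$.

\subsection{Permutations with $2\le|S|<\delta n$}
Fix such a $\tau$. We prove that
\begin{equation}\label{eq:goal}
\P(\hat\pi=\tau,\text{ truth and sample typical})\le\exp\big(-(1+\epsilon/4-O(\delta))L|S|\big).
\end{equation}
For small $\delta$, summing over $\tau$ completes the proof of Theorem~\ref{thm:ach}.

\emph{Step 1: blocks.} Consider a typical pair whose permutation is $\id$ or $\tau$. We attach a set $U\subset S$ to it. In Case A, $U$ is the union of the sets $S\cap V_c$ of size at least $\delta\bar m/2$.

In Case B, choose by a fixed rule a maximal family of rich subsets of $R$ whose pairwise intersections have size at most $m'/2$. Call its members \emph{blocks}. They depend only on the data inside $R$, and they are the same under $\id$ and $\tau$. By (T1) and (T4), distinct blocks have distinct homes. By maximality, every community with at least $m'$ vertices in $R$ is a home. Let $U$ be the set of vertices of $S$ whose community is not a home.

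In both cases $U$ is simple, and the community of each $u\in S\setminus U$ has $O(\delta\bar m)$ vertices in $S$. Hence
\begin{equation}\label{eq:light}
\sum_{w\in R}p_{uw}s^2\ge d-O(\delta L)\qquad(u\in S\setminus U).
\end{equation}
Let $d_*=d/3$ in the sparse model and $d_*=(1-\delta)d$ in the dense model. By (T2), a typical pair with permutation $\pi$ and set $U$ satisfies the event $\mathcal T_{\pi,U}=\{\sum_{\partial U}A_eB_{\pi e}\ge d_*|U|\}$.

\emph{Step 2: the test.} Let $\beta=\frac12\log(1/r)$ and $\gamma=\theta/2$. In Case B, let $y_*\in(b,a)$ solve $h(y_*|b)=\log k$, so that $E=h(y_*|a)$. Put
\[
y=y_*\vee\sqrt{ab},\qquad \zeta=\tfrac12\big(h(y|b)-h(y|a)\big)=\gamma y-\tfrac12(a-b).
\]
At $y=\sqrt{ab}$ we have $\zeta\le0$ and $H\le h(y|a)\le2H$, because $\sqrt{ab}\log(a/b)\le a-b$. Whichever term defines $y$, it follows that
\begin{equation}\label{eq:y}
h(y|b)\ge\log k,\qquad h(y|a)\ge g,\qquad \zeta\le\tfrac12\log k\le H+\zeta .
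\end{equation}
For $u,v\in S$ and a block $C$, define
\[
\Xi_C(u,v)=\sum_{w\in C}(A_{uw}+B_{vw})-\frac{m'}my,\qquad W(u,v)=0\vee\max_C\Xi_C(u,v).
\]
In Case A put $W=0$. Let $F(u,v)=\beta\sum_{w\in R}A_{uw}B_{vw}+\gamma W(u,v)$. For $U,U'\subset S$ let
\[
X=\sum_{u\in S\setminus U'}F(u,\tau u)-\sum_{u\in S\setminus U}F(u,u).
\]

Let $\mathcal L_{\pi,U}(A,B)$ be the probability, given $\pi_*=\pi$, that the data are $(A,B)$ and the truth is typical with set $U$. The left side of \eqref{eq:goal} equals $\sum_{U,U'}\sum_{A,B}\mathcal L_{\id,U}\mathcal L_{\tau,U'}/\sum_\pi\P(A,B\mid\pi_*=\pi)$. The denominator dominates both factors. By Cauchy--Schwarz, the term of $(U,U')$ is at most
\begin{equation}\label{eq:CS}
\sum_{A,B}\sqrt{\mathcal L_{\id,U}\mathcal L_{\tau,U'}}\le
\Big(\sum_{A,B}\mathcal L_{\id,U}\,e^{X}\one(\mathcal T_{\tau,U'})\Big)^{1/2}
\Big(\sum_{A,B}\mathcal L_{\tau,U'}\,e^{-X}\one(\mathcal T_{\id,U})\Big)^{1/2}.
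\end{equation}
We claim that the first sum on the right has logarithm at most
\begin{equation}\label{eq:claim}
-\big((1-\sqrt r)d+g\big)|S\setminus U|+(\sqrt r-r)d\,|S\setminus U'|-2D|U'|+O(\delta L|S|).
\end{equation}
After relabeling $G_2$ by $\tau$, the same claim bounds the second sum, with $U$ and $U'$ exchanged. Averaging the two exponents shows that \eqref{eq:CS} is at most
\[
\exp\Big(-\big[(d(1-\sqrt r)^2+g)\wedge2D-O(\delta L)\big]|S|\Big).
\]
There are $4^{|S|}$ pairs $(U,U')$, so \eqref{eq:Dlow} and \eqref{eq:r} give \eqref{eq:goal}. It remains to prove \eqref{eq:claim}.

\emph{Step 3: expansion.} Condition on $\sigma$ and on the data inside $R$. These determine (T1), the blocks, their homes and $U$. We keep the properties of these objects found in Step 1 and drop all other restrictions. We bound $\one(\mathcal T_{\tau,U'})$ by $\exp(2\beta(\sum_{\partial U'}A_eB_{\tau e}-d_*|U'|))$.

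Each cycle of $\tau$ gives a cyclic sequence of \emph{links} $(u,u),(u,\tau u),(\tau u,\tau u),\dots$, alternately \emph{true} and \emph{false}. Link $(u,v)$ uses the rows $A_{u\cdot}$ and $B_{v\cdot}$ on $R$, so each row is shared by two consecutive links. In Case B, expand the factor of each false link appearing in $X$ by
\[
e^{\gamma W}\le1+\sum_Ce^{\gamma\Xi_C}\one(\Xi_C\ge0).
\]
In a term of the expansion, a false link is \emph{marked} $C$ if the summand $C$ was chosen. A true link $(u,u)$ with $u\notin U$ is marked by the block whose home contains $u$. All other links are unmarked, as are all links in Case A. A \emph{run} is a maximal sequence of consecutive links with the same mark.

We bound the $W$-factor of each link marked $C$ by $e^{t\Xi_C}$, with the following coefficient $t$. In a run of length at least two, $t=\gamma$ for false links and $t=-\gamma$ for true links. A false link that is a run by itself gets $t=\log(y/b)\ge\gamma$, which is allowed because $\Xi_C\ge0$ there. A true link that is a run by itself gets $t=-\log(a/y)\in[-\gamma,0]$, which is allowed because $W\ge0\vee\Xi_C$.

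Up to deterministic factors, each term now has the form of Lemma~\ref{lem:pgf}. We have $t_e=r^{-1/2}$ between $S\setminus U'$ and $R$, and $t_e=1/r$ on $\partial U'$. For $e=\{u,w\}$ with $u\in S$ and $w\in R$,
\[
\omega_e=\exp\big(\alpha_eA_e+\alpha'_eB_e-\beta\one(u\notin U)A_eB_e\big).
\]
Here $\alpha_e$ is the sum of the coefficients of the links that use $A_{u\cdot}$ and whose mark contains $w$, and $\alpha_e'$ is the same for $B_{u\cdot}$. All other weights equal one. Thus
\begin{equation}\label{eq:omega}
\E\omega_e-1=p_es(1-s)\big(e^{\alpha_e}+e^{\alpha'_e}-2\big)+p_es^2\big(e^{\alpha_e+\alpha'_e-\beta\one(u\notin U)}-1\big).
\end{equation}

\emph{Step 4: common edges.} A coefficient $\alpha_e$ or $\alpha'_e$ is positive only on at most two blocks per vertex $u$, neither of which has the community of $u$ as its home. On such a block $\sum_wp_{uw}s^2\le mqs^2+\delta\lambda_+=O(\delta L)$. By \eqref{eq:light}, the last terms of \eqref{eq:omega} therefore sum to at most $-(1-\sqrt r)d|S\setminus U|+O(\delta L|S|)$.

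Next consider the second sum in Lemma~\ref{lem:pgf}. In Case B, $O(m|S|)$ of its terms involve a nonzero $\alpha$ or $\alpha'$, and they total $O(p\lambda_+|S|)=o(L|S|)$. In all other terms the weights $\omega$ are at most one. By \eqref{eq:false}, those terms total at most $(\sqrt r-r)d|S\setminus U'|+(1-r)d|U'|+o(L|S|)$.

Finally, $2\beta d_*-(1-r)d\ge2D-O(\delta L)$. In the sparse model this holds because $2\beta\ge9$, and in the dense model because $\psi(q)\ge2(1-\sqrt q)^2$. We have now obtained every term of \eqref{eq:claim} except $-g|S\setminus U|$, which settles Case A.

\emph{Step 5: runs.} What remains in Case B are the first terms of \eqref{eq:omega}, the centering constants in $\Xi_C$, and the sum over marks. The two coefficients on a row have opposite signs. On a row inside a run they cancel. On any other row we may treat them separately, since $e^{t+t'}-1\le(e^t-1)+(e^{t'}-1)$ when $tt'\le0$.

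So only the end rows of a run contribute. If the end link is true, the vertex of its outer row belongs to the home of the mark. If the end link is false, it does not, by maximality of the run. By (T4) and \eqref{eq:theta}, an end row with coefficient $t$ contributes at most
\[
\frac{m'}{m}\cdot\frac a2(e^t-1)+O(\delta L)\quad\text{(true end)},\qquad
\frac{m'}{m}\cdot\frac b2(e^t-1)+O(\delta L)\quad\text{(false end)}.
\]
Each link also contributes its centering $-tym'/m$. Adding these gives the exponents below, up to $O(\delta L)$ per run. They are all $O(L)$, so the factor $m'/m$ has been absorbed in the error.
\begin{center}
\begin{tabular}{lcc}
\toprule
run & exponent & weight\\
\midrule
one false link & $-h(y|b)$ & $k$\\
one true link & $-h(y|a)$ & $1$\\
$j\ge1$ true and $j$ false links, not a whole cycle & $-H$ & $k^{1-j}$\\
$j\ge2$ true and $j-1$ false links & $-H+\zeta$ & $k^{1-j}$\\
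$j\ge1$ true and $j+1$ false links & $-H-\zeta$ & $k^{1-j}$\\
a whole cycle with $j\ge2$ true links & $0$ & $k^{1-j}$\\
\bottomrule
\end{tabular}
\end{center}

The weights arise from summing over marks and averaging over the labels on $S$. These labels are independent of the labels and data inside $R$. Fix which links are marked and where the runs end, in at most $16^{|S|}$ ways. The $j$ true links of a run must have equal labels, which has probability $k^{1-j}$, independently over runs. That label then determines the mark. A false link that is a run by itself has at most $k$ possible marks.

By \eqref{eq:y}, $H\ge g$ and $\log k\ge2g$, in each line of the table the exponent plus the logarithm of the weight is at most $-g$ times the number of true links. There are $|S\setminus U|$ marked true links. This supplies the term $-g|S\setminus U|$ and proves \eqref{eq:claim}. \qed

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}

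\subsection{Proof of Lemma \ref{lem:pert}}
If $\ell=d\mu'/d\mu$ and $0\le t\le\frac12$, then
\[
\mu(\ell^{1+t})\le1+t\KL(\mu'\|\mu)+O(t^2)\chi^2(\mu'\|\mu),
\]
because $\ell(\ell^t-1-t\log\ell)\le\frac{t^2}2\ell(1\vee\sqrt\ell)\log^2\ell=O(t^2(\ell-1)^2)$. Given $\sigma_1,\sigma_2$, the columns together with their labels are i.i.d. So $\Lambda=d\nu/dP$ satisfies $\nu(\Lambda^t)\le e^{t\Gamma+O(t^2L)}$. For every small fixed $\eta>0$, this gives
\begin{equation}\label{eq:tail}
\nu(\log\Lambda>\Gamma+\eta L)\le n^{-\Omega(\eta^2)} .
\end{equation}
Hence $P(\varphi)\ge e^{-\Gamma-\eta L}(\nu(\varphi)-n^{-\Omega(\eta^2)})$, which proves (a).

For (b), let $\Gamma\le(2-4\eta)L$ and $N=\lfloor n/L^2\rfloor$. For $u<v\le N$, let $\nu_{uv}$ be the perturbation placed at $u,v$ and applied only to the columns $w>N$. The omitted columns carry divergence $O(NL/n)=o(1)$. By Pinsker's inequality and invariance, $\nu_{uv}(\varphi)=\nu(\varphi)+o(1)$. It therefore suffices to show that the average of the densities $\Lambda_{uv}=d\nu_{uv}/dP$ tends to $1$ in $L^1(P)$.

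Given $\sigma$, the rows $(A_{uw},B_{uw})_{w>N}$, $u\le N$, are independent under $P$. Let $\Lambda_{u|v}$ be the density of row $u$ under $\nu_{uv}$ given $\sigma$. Divergence from a product law is superadditive, so by symmetry $\nu_{uv}(\log\Lambda_{u|v})\le\Gamma/2$. The $\chi^2$ bound passes to marginals. The proof of \eqref{eq:tail} thus shows that, w.h.p.\ under $\nu_{uv}$,
\[
\Lambda_{uv}\le n^{2-2\eta},\qquad\Lambda_{u|v}\vee\Lambda_{v|u}\le n^{1-\eta}.
\]
Let $\tilde\Lambda_{uv}$ be $\Lambda_{uv}$ restricted to this event, so that $P(\tilde\Lambda_{uv})=1-o(1)$. The label conditions of two distinct pairs are independent. Hence $P(\tilde\Lambda_{uv}\tilde\Lambda_{u'v'})$ is at most $1$ for disjoint pairs and at most $n^{2-2\eta}$ for equal pairs. For pairs sharing one vertex it is at most $n^{1-\eta}$, as one sees by conditioning on $\sigma$ and the shared row. So the average of the $\tilde\Lambda_{uv}$ tends to $1$ in $L^2(P)$, and (b) follows. \qed

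\subsection{Proof of Lemma \ref{lem:sbm}}
Write $y_x=2mxs(1-s)$. Assume \eqref{eq:regime}, and let $x,x'\le1$ lie in $[q,q+2(p-q)]$. The ratio $P_x/P_{x'}$ is bounded, and it equals $x/x'$ except at $(0,0)$. Direct calculation gives
\begin{equation}\label{eq:div}
m\KL(P_x\|P_{x'})=h(y_x|y_{x'})+o(L),\qquad m\chi^2(P_x\|P_{x'})=O(L).
\end{equation}
In particular $P_x(\log^2(P_x/P_{x'}))=O(L/m)$.

Let $f=\log(P_p/P_q)$ and $\Psi_{\sigma'}=\exp\sum_{e\in\mathcal E^+(\sigma')}f(A_e,B_e)$, so that $\Psi=k^{-n}\sum_{\sigma'}\Psi_{\sigma'}$. Let $\mathcal G$ be the event that (T1) holds and (T3) holds for $f$. Suppose the big cells of the classes of $\sigma'$ cover $j$ vertices. On $\mathcal G$, by (C2) and \eqref{eq:div}, the pairs inside big cells contribute at most $e^{jJ+o(nL)}$ to $\Psi_{\sigma'}$. Given $\sigma$, any other factor $e^f$ has mean $1$, unless its pair is inside a small cell, where the mean is $1+O(L/m)$. By (C3) their product has mean $e^{o(nL)}$. By (C1), at most $k^{n-j}e^{o(nL)}$ labelings have a given $j$. Therefore
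\[
\E[\Psi\one_{\mathcal G}]\le\exp\big(n(J-\log k)_++o(nL)\big).
\]
Markov's inequality gives the bound w.h.p. Jensen's inequality gives the same bound for $\E[\one_{\mathcal G}\log\Psi]\le\log(1+\E[\Psi\one_{\mathcal G}])$. On $\mathcal G^c$ we use $\log\Psi\le|\log\Psi_\sigma|+\Psi/\Psi_\sigma$. Since $\E[\Psi/\Psi_\sigma]=1$ and $\E\log^2\Psi_\sigma=O(n^2L^2)$, Cauchy--Schwarz shows that this part is $o(nL)$. \qed

\subsection{Proof of Theorem \ref{thm:conv}}
Symmetrize the estimator by relabeling both graphs independently at random, and let $\varphi(A,B)$ be the probability that it outputs $\id$. Its success probability is $P(\varphi)$, and $\varphi$ is invariant under simultaneous relabeling. Let the superscript $\sw$ denote exchange of the vertices $1,2$ in $B$ only. Then $\varphi^\sw$ is the probability of outputting the transposition $(1\,2)$, so by symmetry
\begin{equation}\label{eq:swap}
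P(\varphi^\sw)\le1\Big/\binom n2 .
\end{equation}
Suppose that $P(\varphi)$ is bounded away from zero along a subsequence. For any perturbation of cost $(2-\Omega(1))L$, so is $\nu(\varphi)$, by Lemma~\ref{lem:pert}(b). If we can deduce
\begin{equation}\label{eq:need}
\nu(\varphi^\sw)\ge n^{-o(1)},
\end{equation}
then Lemma~\ref{lem:pert}(a) contradicts \eqref{eq:swap}. Recall that $D\le T\le(1-\epsilon)L$.

\emph{Step 1: the terms $\frac12\log k$ and $H$.} For a column law $\alpha$, let $\alpha^\circ=\sqrt{\alpha\alpha^\sw}/Z$, where $Z$ is the affinity. This law is swap invariant, $\KL(\alpha^\circ\|\alpha)=-\log Z$, and $\chi^2(\alpha^\circ\|\alpha)\le Z^{-2}-1$. Replace every column law $\alpha$ by $\alpha^\circ$. The resulting $\nu$ satisfies $\nu(\varphi^\sw)=\nu(\varphi)$.

By Lemma~\ref{lem:aff}, conditioning on $\sigma_1=\sigma_2$ gives a perturbation of cost $\log k+2D+o(L)$. If $H=O(L)$, conditioning on $\sigma_1\ne\sigma_2$ gives one of cost $2D+2H+o(L)$, where we use \eqref{eq:small}. So we are done unless
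\begin{equation}\label{eq:rest}
D+\big(\tfrac12\log k\wedge H\big)\ge(1-o(1))L .
\end{equation}

\emph{Step 2: reduction to \eqref{eq:regime}.} Under \eqref{eq:rest}, $\log k$ and $H$ are $\Omega(L)$, and the hypothesis on $T$ leaves three possibilities:
\[
\text{(i) }D+E\le(1-\epsilon)L;\qquad\text{(ii) }J\le\log k-\tfrac\epsilon2L;\qquad\text{(iii) }I+(J-\log k)_+\le(1-\tfrac\epsilon2)L .
\]
In each of them $H=O(L)$, by \eqref{eq:elem}. If $b/a\to0$, then $J/L\to\infty$ and $E=(1-o(1))a\ge H$, which excludes all three. Hence $p/q=O(1)$. Now $H\le mps=O(d/(ks))$ gives $m\gg L$ and $s=O(1/k)$, and $\lambda_+=O(d/k)$. So \eqref{eq:regime} holds.

\emph{Step 3: case (iii).} By \eqref{eq:rest}, $\lambda_-\ge(\frac12-o(1))L$. Since $I\le L$, $q$ is bounded away from zero. Let $Q$ be the law of two independent ER graphs of density $qs$. Then $\log(dP/dQ)=\log\Psi+\sum_e\iota(A_e,B_e)$ on the data, where
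\[
\iota(1,1)=\log(1/q),\quad\iota(1,0)=\iota(0,1)=-(1-q)s+O(s^2),\quad\iota(0,0)=q(1-q)s^2+O(s^3).
\]
We have $P_q(\iota)=qs^2\psi(q)+O(s^3)$. Under $P_p$ and $P_q$, both $|\iota|$ and $\iota^2$ have mean $O(s^2)$. As $ms^2=o(L)$, Chebyshev's inequality gives $\sum_e\iota=nI+o(nL)$ w.h.p. With Lemma~\ref{lem:sbm}, $\log(dP/dQ)\le(1-\epsilon/3)nL$ w.h.p. Since $Q(\varphi)=1/n!$, we get $P(\varphi)\le o(1)+e^{(1-\epsilon/3)nL}/n!\to0$, a contradiction.

\emph{Step 4: a divergence bound in cases (i) and (ii).} Let $P^x$ be the model conditioned on $\sigma_1\ne\sigma_2$, with $p$ replaced by $x$ on the pairs that meet $\{1,2\}$. We choose $q\le x\le p$ and $x^+=q+(1+\eta)(x-q)\le1$, with $\eta>0$ a small constant, so that
\begin{equation}\label{eq:choice}
D+h(y_x|a)\le(1-\epsilon/2)L,\qquad\KL(P^{x^+}\|P^q)=o(L).
\end{equation}
The divergence here is between laws of the data $(A,B)$. It suffices to bound it before conditioning on $\sigma_1\ne\sigma_2$, because $\mu\le2\bar\mu$ implies $\KL(\mu\|P^q)\le2\KL(\bar\mu\|P^q)+2$.

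In case (i), let $y_{x^+}$ be the minimizer in the definition of $E$. Since $(a-b)\log(a/b)=O(L)$, we have $h(y_x|a)\le E+O(\eta L)$. For the divergence, give the pair $\{1,2\}$ the law $P_q$ and reveal $\sigma_3,\dots,\sigma_n$. The two rows become independent. Each has density $\frac1k\sum_c\Lambda_c$, where $\Lambda_c$ is the product of $P_{x^+}/P_q$ over its entries in $V_c\setminus\{1,2\}$. Given that the label of the row is $c$, the other $\Lambda_{c'}$ have mean one and are independent of $\Lambda_c$. By Jensen's inequality, the divergence of the row is at most
\[
\E\log(1+\Lambda_c/k)\le\log2+\E(\log\Lambda_c-\log k)_+ .
\]
By \eqref{eq:div}, $\log\Lambda_c$ has mean at most $\log k+o(L)$ and variance $O(L)$. So the right side is $o(L)$.

In case (ii), take $x=p$. Let $K_j$ be the value of $\E\log\Psi$ in the model with $j$ vertices and parameters $(x^+,q,s,k)$. The increment $K_j-K_{j-1}$ is the divergence between that model and the one in which the edges at its last vertex are redrawn from $P_q$. Deleting another vertex cannot increase this divergence, so the increments are nonnegative and nondecreasing. For $N=\lfloor(1+\eta)n\rfloor$ vertices, the value of $J$ is at most $(1+\eta)^3J<\log k$, because $h(b+z|b)/z^2$ decreases in $z>0$. Lemma~\ref{lem:sbm} gives $K_N=o(nL)$, and hence
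\[
K_n-K_{n-2}\le\frac{2K_N}{N-n}=o(L).
\]
Now resample each pair inside $\{3,\dots,n\}$ from $P_q$ with probability $\eta/(1+\eta)$. This turns $x^+$ into $p$ on those pairs, and data processing gives \eqref{eq:choice}.

\emph{Step 5: the perturbation.} Let $\alpha=P_q\otimes P_q$. The laws $\alpha$ and $\alpha^\sw$ differ only on patterns with an edge in each graph, which have mass $O(qs^2)$. So $\|\alpha^\circ-\alpha\|_1$ and $\chi^2(\alpha^\circ\|\alpha)$ are $O(qs^2)$. Let $\Phi$ be the kernel that keeps a pattern $z$ with probability $1\wedge\alpha^\circ(z)/\alpha(z)$ and otherwise redraws it proportionally to $(\alpha^\circ-\alpha)_+$. Then $\alpha\Phi=\alpha^\circ$. For any law $\alpha'\le K\alpha$, we have $|\alpha'\Phi-\alpha'|\le K|\alpha^\circ-\alpha|$ pointwise.

Apply $\Phi$ to every column, and put $\nu=P^x\Phi$ and $\nu_0=P^q\Phi$. The law $\nu_0$ is swap invariant. To find the cost of $\nu$, consider a column with $\sigma_w=\sigma_1$ and let $\alpha'=P_x\otimes P_q$ and $\alpha''=P_p\otimes P_q$. The laws $\alpha,\alpha',\alpha''$ agree up to constant factors, so
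\[
\KL(\alpha'\Phi\|\alpha'')=\KL(\alpha'\Phi\|\alpha')+(\alpha'\Phi)\Big(\log\frac{\alpha'}{\alpha''}\Big)=\KL(P_x\|P_p)+O(qs^2),
\]
and $\chi^2(\alpha'\Phi\|\alpha'')=O(L/m)$. Columns with $\sigma_w=\sigma_2$ are symmetric. Every other column costs $(2+o(1))\Delta_q$. Thus $\nu$ is a perturbation of cost $2D+2h(y_x|a)+o(L)\le(2-\epsilon+o(1))L$.

\emph{Step 6: proof of \eqref{eq:need}.} On a finite product probability space, let $\mathcal N_\rho$ be the operator that keeps each coordinate with probability $\rho$ and otherwise resamples it. Reverse hypercontractivity \cite[Cor.~1.11]{MOS13} states that $\|\mathcal N_\rho F\|_{t'}\ge\|F\|_t$ for positive $F$, whenever $t'<t<1$ and $\rho\le(1-t)/(1-t')$. Take $t=1-\sqrt\rho$ and $t'=t/(t-1)$. The reverse H\"older inequality then gives, for $0\le\phi\le1$ and $\E F=1$,
\begin{equation}\label{eq:rhc}
\E[\phi\,\mathcal N_\rho F]\ge\|\phi\|_t\|F\|_t\ge(\E\phi)^{1/t}\exp\Big(-\frac{1-t}t\,\E[F\log F]\Big).
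\end{equation}
The last step uses $\phi^t\ge\phi$ and Jensen's inequality.

Let $\mathcal R$ be the data outside the columns. It has the same law under $P^x$, $P^{x^+}$, $P^q$ and $\nu$. Given $\mathcal R$, let $F$ be the density of the columns under $P^{x^+}$ with respect to $P_q^{\otimes2(n-2)}$. The corresponding density under $P^x$ is $\mathcal N_\rho F$ with $\rho=1/(1+\eta)$. By \eqref{eq:choice} and Markov's inequality, there is an $\mathcal R$-measurable event $\mathcal G$ of probability $1-o(1)$ on which $\E[F\log F]=o(L)$ uniformly.

Put $\varphi_1=\varphi\one_{\mathcal G}$, so that $\nu(\varphi_1)$ is bounded away from zero. The kernel $\Phi$ does not use the labels. By data processing,
\[
\nu(\varphi_1)\log\frac1{\nu_0(\varphi_1)}-\log2\le\KL(P^{x}\|P^q)\le\KL(P^{x^+}\|P^q)=o(L).
\]
Hence $\nu_0(\varphi_1^\sw)=\nu_0(\varphi_1)\ge n^{-o(1)}$. The function $\phi=\Phi\varphi_1^\sw$ vanishes outside $\mathcal G$. Apply \eqref{eq:rhc} given $\mathcal R$, and then Jensen's inequality over $\mathcal R$. This yields
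\[
\nu(\varphi^\sw)\ge P^x(\phi)\ge n^{-o(1)}P^q(\phi)^{1/t}=n^{-o(1)}\nu_0(\varphi_1^\sw)^{1/t}\ge n^{-o(1)},
\]
which is \eqref{eq:need}. The proof of Theorem~\ref{thm:conv} is complete. \qed

\section{Proof of Corollaries \ref{cor:few}, \ref{cor:dense} and \ref{cor:weak}}
We have $D\le T\le D+\frac12\log k$, and $D=(1-o(1))d$ when $p\to0$. This proves Corollary~\ref{cor:few}. It also shows that only $D=\Theta(L)$ needs to be considered in the other two.

In Corollary~\ref{cor:dense}, $s=\Theta(\sqrt{L/n})$ and $H=n^{1/2-\kappa+o(1)}$. If $\kappa>1/2$, then $T=D+o(L)$. If $\kappa<1/2$, then $H,J,E\gg L$ by \eqref{eq:elem}, so $T=D+\frac12\log k$.

In Corollary~\ref{cor:weak}, $a/b\to1$. Uniformly over $y=b+z(a-b)$ with $z\in[0,1]$, we have $h(y|b)=2Jz^2+o(L)$ and $h(y|a)=2J(1-z)^2+o(L)$. Therefore
\[
H=\tfrac12J+o(L),\qquad E=(\sqrt{2j}-1)_+^2\log k+o(L),\qquad \frac ID\to\frac{\psi(q_0)}{2(1-\sqrt{q_0})^2}.
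\]
Substituting into \eqref{eq:T} gives the stated values. All positive limits of $D/L$ and $J/\log k$ occur. Take $q=q_0\vee(1/L)$ and $s=\Theta(\sqrt{L/(nq)})$. Then $b=n^{1/2-\kappa+o(1)}\gg L$, so the $p>q$ with $J=j\log k$ satisfies $p/q\to1$. \qed

\end{document}
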